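\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\calN}{\mathcal N}
\newcommand{\calT}{\mathcal T}
\newcommand{\calC}{\mathcal C}
\newcommand{\bu}{\bar u}

\title{Robust Solutions for Generic Multi-Defender Security Games:\\ Short Proofs, and Counterexamples in the General Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mutzari, Aumann and Kraus introduced a robust model of multi-defender Stackelberg security games, in which a target that falls more than $\delta$ short of the attacker's optimum is attacked with probability below $\epsilon$. Their main theorems assert that every non-saturated game has an efficiently computable $O(\delta+\epsilon)$-Nash equilibrium and an efficiently computable $O(\delta+\epsilon)$-approximate $\alpha$-core solution. We show that both assertions are false as stated, because such solutions need not exist. We give short, self-contained proofs of both for non-saturated games that are \emph{regular}, a condition that holds for all payoffs outside a set of measure zero. The attacker model and the form of the error bound are unchanged. The algorithms use polynomially many arithmetic operations. The core algorithm also queries the attacker's behavior function, and the number of queries grows logarithmically with its Lipschitz constant.
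\end{abstract}

\section{Introduction}

In a Stackelberg security game, a defender commits to a randomized protection of some targets, and an attacker then picks one of them \cite{Tambe}. In the multi-defender version (MSSG), several defenders with different priorities face one attacker. Equilibria of these games were studied in \cite{GEW}, and their core in \cite{MGK}. Mutzari, Aumann and Kraus \cite{MAK} replaced the exactly optimizing attacker by a noisy one, which makes approximate solutions stable under small changes to the game. Their two main theorems (Sections 6 and 7 of the arXiv version) construct an approximate Nash equilibrium and an approximate $\alpha$-core solution in any non-saturated game.

\paragraph{Budgets That Fit Exactly.}
Both constructions start from a coverage that equalizes the attacker's utilities. They then ask the defenders for slightly more coverage than the defenders can afford, and rely on the claim that just one target is left short. The claim fails when a budget fits a group of targets exactly. Suppose that two defenders each protect their own pair of targets with coverage $(\frac12,\frac12)$. If both are asked for a little more, one target in \emph{each} pair is left short. The outcome then depends on the fine shape of the attacker's noise.

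\paragraph{Our Contribution.}
We do not prove the two theorems at their stated strength, since they are false. There is a non-saturated two-defender game without the promised equilibrium (Proposition~\ref{prop:noNE}), and a non-saturated three-defender game in which the promised core is empty (Proposition~\ref{prop:nocore}).

We prove each theorem with one added hypothesis on the game: condition (R1) for equilibria (Theorem~\ref{thm:NE}) and condition (R2) for the core (Theorem~\ref{thm:core}). A game satisfying both is called \emph{regular}. Almost every game is regular (Proposition~\ref{prop:generic}). We do not claim that the conditions are necessary. Running times are counted in arithmetic operations and queries to the attacker's behavior function.

The proofs use no result of \cite{MAK}, and they remove most of its calculations. For equilibria, we search directly for a level at which the last defender is slightly over budget. A single budget inequality then handles all deviations, with no need to solve for the deviator's best reallocation. For the core, we do not perturb the allocation at all. A veto procedure selects a reference target, and one formula gives the revenge against every proper coalition.

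\paragraph{Selected Related Work.}
The arguments in \cite{MAK} are the only ones we know for these theorems, and we keep several of their ideas. These are leaving one target exposed, letting the revengers isolate one target, choosing an attack distribution by a linear program, and inducing it through the independence axiom. Covering the least preferred targets first, one defender at a time, is due to Gan, Elkind and Wooldridge \cite{GEW}. We soften their rule so that it stays continuous when preference orders change. The core for an exactly optimizing attacker is treated in \cite{MGK}.

Our reference target is a member of Moulin's proportional veto core \cite{Moulin}, in the weighted form of Kizilkaya and Kempe \cite{KK}. The counting argument that we use for it is standard there; see also \cite{IK}. Song, Ling and Fang \cite{SLF} obtain non-existence of equilibrium from a cycle of deviations in a different model, with schedules and an exact attacker. Our examples embed two classical games, matching pennies and the three-player majority game, in a choice rule of Luce's form \cite{Luce}.

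\section{The Robust MSSG Model}

\paragraph{The Game.}
We follow \cite{MAK}, with lighter notation. A game $G$ has defenders $\calN=\{1,\dots,n\}$ and a set $\calT$ of $m$ targets. Defender $i$ has an integer number $k_i\ge1$ of resources. Write $k_D=\sum_{i\in D}k_i$ and $K=k_\calN$. A strategy of $i$ is a vector $x_i\in\calC_{k_i}$, where $\calC_k=\{x\in[0,1]^m:\sum_tx_t\le k\}$. A profile covers target $t$ with probability $c_t=1-\prod_i(1-x_{i,t})\le\sum_ix_{i,t}$, so $c\in\calC_K$. An attack on $t$ gives the attacker and defender $i$, respectively,
\[
u_t=(1-c_t)r_t+c_tp_t,\qquad U_i(c,t)=c_tr_i^d(t)+(1-c_t)p_i^d(t),
\]
where $r_t>p_t\ge0$ and $r_i^d(t)>p_i^d(t)$. Put
\[
a_t=r_t-p_t,\quad a=\max_ta_t,\quad a_0=\min_ta_t,\quad \bar p=\max_tp_t,\quad \Delta=\max_{i,t}r_i^d(t)-\min_{i,t}p_i^d(t).
\]

\paragraph{The Attacker.}
The attacker randomizes according to the vector $\mathbf u=(u_t)_{t\in\calT}$.

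\begin{definition}[\bf Attacker's Behavior Function]
An \emph{ABF} is a continuously differentiable map $\omega$ on $\mathbb R_+^m$ such that:
\begin{enumerate}
\item $\omega(\mathbf u)$ is a probability distribution on $\calT$;
\item $\omega_t$ is increasing in $u_t$;
\item for $t\in S\subseteq\calT$, the quotient $\omega_t/\sum_{s\in S}\omega_s$ depends only on $(u_s)_{s\in S}$.
\end{enumerate}
It is a \emph{$(\delta,\epsilon)$-ABF} if $\omega_t(\mathbf u)<\epsilon$ whenever $u_t<\max_su_s-\delta$.
\end{definition}

The quotients in Axiom 3 presuppose that every $\omega_t$ is positive. Defender $i$'s utility is $U_i(c)=\sum_t\omega_t(\mathbf u)U_i(c,t)$. We write $L$ for a sup-norm Lipschitz constant of $\omega$ on $[0,1+\max_tr_t]^m$. As in \cite{MAK}, algorithms are given $\delta$ and $\epsilon$.

Call $t$ \emph{attractive} if $u_t\ge\max_su_s-\delta$. The other targets have total attack probability at most $m\epsilon$. Hence
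\begin{equation}\label{eq:attr}
\min_{t\text{ attractive}}U_i(c,t)-m\Delta\epsilon\ \le\ U_i(c)\ \le\ \max_{t\text{ attractive}}U_i(c,t)+m\Delta\epsilon .
\end{equation}

\paragraph{Level Coverage.}
For a level $u\ge\bar p$, the least coverage that holds $u_t$ to at most $u$ is
\[
\ell_t(u)=\max\{0,(r_t-u)/a_t\}.
\]
The pair $(G,\omega)$ is \emph{$\alpha$-saturated} if some $c\in\calC_K$ has a target with $c_t\ge1-\alpha$ and $\omega_t\ge\epsilon$.

\begin{lemma}\label{lem:sat}
Let $A=2/a_0$, $\delta\le a_0/2$ and $\epsilon\le1/m$. If $(G,\omega)$ is not $A\delta$-saturated, then $\sum_t\ell_t(\bar p)>K$.
\end{lemma}
\begin{proof}
Otherwise $\ell(\bar p)\in\calC_K$. Take $t$ with $p_t=\bar p$ and lower its coverage from $1$ to $1-2\delta/a_t$. Now $t$ is the only attractive target, so $\omega_t\ge1-(m-1)\epsilon\ge\epsilon$.
\end{proof}

Our two main theorems are vacuous when $\sum_t\ell_t(\bar p)\le K$. We count such games as regular and exclude them from now on. There is then a unique $\bu>\bar p$ with $\sum_t\ell_t(\bu)=K$, and every $c\in\calC_K$ has $\max_tu_t\ge\bu$. Put $g=(\bu-\bar p)/2$. Since some $r_t$ exceeds $\bu$, we have $0<g<a$.

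\section{Solution Concepts and Robustness}

\paragraph{Equilibria.}
A profile is a \emph{$\zeta$-NE} if no defender can gain more than $\zeta$ by changing only its own strategy.

\paragraph{Coalitions.}
A \emph{coalition structure} partitions $\calN$ into coalitions and gives each coalition $P$ a strategy in $\calC_{k_P}$. Coverage is computed as if each coalition were one defender. A \emph{deviation} is a nonempty set $D\subseteq\calN$ with a strategy $x_D\in\calC_{k_D}$. It is \emph{$\zeta$-successful} if every member of $D$ gains more than $\zeta$ against every \emph{revenge} $y\in\calC_{K-k_D}$ of the other defenders. The \emph{$\zeta$-approximate $\alpha$-core} consists of the structures with no such deviation.

\paragraph{Robustness.}
A solution is \emph{$\eta$-robust} if it remains a solution whenever the payoffs and $\omega$ change by at most $\eta$ in sup norm. The following theorem of \cite{MAK} is correct for all games. We include its proof, which is essentially theirs, for completeness.

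\begin{theorem}\label{thm:robust}
For every $(G,\omega)$ there is $\beta$ such that, for all $\eta>0$, every $\zeta$-NE is an $\eta$-robust $(\zeta+\beta\eta)$-NE. The same holds for the approximate core.
\end{theorem}
\begin{proof}
Let $M$ bound the absolute values of the defenders' payoffs, and fix $c$. Each $U_i(c,t)$ moves by at most $\eta$. The attack distribution moves in $1$-norm by at most $m(1+L)\eta$ if $\eta\le1$, and by at most $2\le2\eta$ otherwise. So $U_i(c)$ moves by at most $\beta\eta/2$, where $\beta=2+2M(2+m+mL)$. The gain from any deviation therefore moves by at most $\beta\eta$.
\end{proof}

\section{Nash Equilibrium in Regular MSSGs}

\begin{theorem}\label{thm:NE}
There is an algorithm with the following property. For every $G$ satisfying \textup{(R1)} below, there are $A,B,C,\delta_0,\epsilon_0>0$ such that the algorithm outputs a $(B\delta+C\epsilon)$-NE whenever $\omega$ is a $(\delta,\epsilon)$-ABF, $\delta<\delta_0$, $\epsilon<\epsilon_0$, and $(G,\omega)$ is not $A\delta$-saturated. It uses polynomially many arithmetic operations and never evaluates $\omega$.
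\end{theorem}

The algorithm is built on the procedure \textsc{Fill}. It takes a level $u\ge\bu-g$ and works with the values $v_i(t)=U_i(\ell(u),t)$.

\begin{quote}
\textbf{Procedure} \textsc{Fill}$(u)$
\begin{enumerate}
\item Set $d_t\leftarrow\ell_t(u)$ for all $t$.
\item For $i=1,\dots,n-1$, choose a threshold $\theta_i$ so that the numbers
\[
x_{i,t}=\min\bigl\{d_t,\ \max\{0,(\theta_i-v_i(t))/\delta\}\bigr\}
\]
sum to $\min\{k_i,\sum_td_t\}$. Then set $d_t\leftarrow(d_t-x_{i,t})/(1-x_{i,t})$ for all $t$.
\item Let $E(u)=\sum_td_t-k_n$.
\item If $E(u)\ge0$, let $t^*$ maximize $v_n$ among the targets with $d_t>0$. Set $x_{n,t^*}=d_{t^*}-E(u)$, and $x_{n,t}=d_t$ for $t\ne t^*$.
\end{enumerate}
\end{quote}

After turn $i$ we have $(1-d_t)\prod_{j\le i}(1-x_{j,t})=1-\ell_t(u)$. So $d_t$ is the amount that one more defender must put on $t$ to reach coverage $\ell_t(u)$. Throughout, $0\le d_t\le\ell_t(u)\le1-g/a$.

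The output is a legal profile exactly when $d_{t^*}\ge E(u)$. Regularity is used only to guarantee this inequality.

\begin{quote}
\textbf{(R1)} There is $\rho>0$ such that $d_{t^*}\ge\rho$ in every run of \textsc{Fill} with $\delta\le\rho$ and $0\le E(u)\le\rho$.
\end{quote}

We now prove the theorem. Let $\gamma=2am\delta/g^2$, $A=2/a_0$ and $\epsilon_0=1/m$. Take $\delta_0$ so small that $\delta\le\min\{\rho,a_0/2\}$ and $2\gamma\le\min\{\rho,g/a\}$.

\paragraph{Choosing the Level.}
Turn $i$ lowers each $d_t$ by at most $x_{i,t}$. Therefore
\[
E(\bu-g)\ge\sum_t\ell_t(\bu-g)-K\ge g/a\ge2\gamma,\qquad\text{while}\qquad E(\max_tr_t)=-k_n<0 .
\]
The function $E$ is Lipschitz, and bisection finds a level $u$ with $\gamma\le E(u)\le2\gamma$ in polynomially many steps (Appendix~\ref{app:bisect}). The algorithm outputs the profile $X$ of \textsc{Fill}$(u)$, which is legal by (R1).

\paragraph{The Profile.}
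Since $u_t=p_t+a_t\prod_j(1-x_{j,t})$, the utility $u_t$ falls linearly in $x_{i,t}$, at a rate between $u_t-p_t$ and $a$. In particular,
\begin{equation}\label{eq:rate}
\text{on a target with }u_t\ge u,\text{ this rate lies in }[g,a].
\end{equation}
The profile $X$ has three properties.
\begin{enumerate}
\item[(i)] \emph{Every defender $i$ spends exactly $k_i$.} For $i=n$ this is the definition of $E$. An earlier defender that spent less would have reduced every $d_t$ to $0$.
\item[(ii)] \emph{If $x_{i,t}>0$, then $v_i(t)\le v_i(t^*)+\delta$.} For $i=n$ this is the choice of $t^*$. For $i<n$ we have $v_i(t)<\theta_i$. Also $\theta_i<v_i(t^*)+\delta$, since otherwise $i$ would have reduced $d_{t^*}$ to $0$.
\item[(iii)] \emph{$c_t=\ell_t(u)$ for $t\ne t^*$, while $c_{t^*}\ge\ell_{t^*}(u)-2\gamma$ and $u_{t^*}\ge u+g\gamma$.} Indeed, adding $E(u)$ to $x_{n,t^*}$ would give $c=\ell(u)$ and $u_{t^*}=u$, and \eqref{eq:rate} applies.
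\end{enumerate}

\paragraph{Deviations.}
Let defender $i$ switch to $x'$, giving coverage $c'$ and attacker utilities $u'_t$. We claim that $\max_tu'_t>u+\delta$. If not, then (iii) and \eqref{eq:rate} give
\[
x'_{t^*}\ge x_{i,t^*}+\frac{g\gamma-\delta}{a},\qquad x'_t\ge x_{i,t}-\frac{\delta}{g}\quad(t\ne t^*).
\]
(For the second bound, either $x_{i,t}=0$ or $u_t=u$.) Summing and using (i),
\[
\sum_tx'_t\ \ge\ k_i+\frac{2m\delta}{g}-\frac\delta a-\frac{(m-1)\delta}{g}\ >\ k_i,
\]
which is impossible. So every attractive target $t$ has $u'_t>u$, and hence $c'_t<\ell_t(u)$. By (iii), this requires $t=t^*$ or $x_{i,t}>0$. Now (ii) gives $U_i(c',t)\le v_i(t)\le v_i(t^*)+\delta$.

\paragraph{Putting It Together.}
By \eqref{eq:attr}, the deviation yields at most $v_i(t^*)+\delta+m\Delta\epsilon$. Under $X$ only $t^*$ is attractive, because $g\gamma>\delta$. So $X$ yields at least $v_i(t^*)-2\gamma\Delta-m\Delta\epsilon$. This proves Theorem~\ref{thm:NE} with
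\[
B=1+4am\Delta/g^2,\qquad C=2m\Delta .
\]
By Theorem~\ref{thm:robust}, $X$ is also an $\eta$-robust $(B\delta+C\epsilon+\beta\eta)$-NE.

\section{The Core of Regular MSSGs}

In this section the level is fixed. Let $\ell=\ell(\bu)$, $v_i(t)=U_i(\ell,t)$ and $\calT^+=\{t:r_t>\bu\}$. Write $\ell(S)=\sum_{t\in S}\ell_t$, so that $\ell(\calT^+)=K$.

\paragraph{The Reference Target.}
Place a pile of size $\ell_t$ on each $t\in\calT^+$. In turn, each defender $i$ removes a total of $k_i$, always from a nonempty pile of least value $v_i$, with ties broken in a fixed order. Let $t^*$ be the last pile to be emptied. For a coalition $D$, put
\[
W_D=\{t\in\calT^+:\ v_i(t)\le v_i(t^*)\text{ for some }i\in D\}.
\]
The pile $t^*$ was always available, so the members of $D$ removed only from $W_D$. Hence $\ell(W_D)\ge k_D$.

\begin{quote}
\textbf{(R2)} No target has $r_t=\bu$, and $\ell(W_D)\ne k_D$ whenever $\emptyset\ne D\subsetneq\calN$.
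\end{quote}

Assume (R2), and fix $\rho\in(0,1]$ with $\ell(W_D)\ge k_D+\rho$ for all such $D$. Let $A=2/a_0$, $\epsilon_0=1/(2m)$ and $\delta_0=\min\{a_0/2,\ g\rho/m,\ \min_t|r_t-\bu|/4\}$.

By linear programming, find a distribution $q$ on $\calT^+$ that maximizes $\sum_iV_i$ subject to
\[
V_i:=\sum_tq_tv_i(t)\ \ge\ v_i(t^*)\qquad(i\in\calN).
\]
The point mass at $t^*$ is feasible. We show that every deviation leaves some deviator $i$ with little more than $V_i$, and that the grand coalition can give every $i$ almost $V_i$.

\paragraph{Subset Deviations.}
Let $D\subsetneq\calN$ play $x_D$. The other defenders first set $y_t=\ell_t$ outside $W_D$ and $y_t=0$ on $W_D$. This costs $K-\ell(W_D)$, so at least $\rho$ of their budget remains. The total coverage is now below $K$, so some target has $c_t<\ell_t$. Hence a target $s$ of maximum attacker utility has $u_s>\bu$. It follows that $c_s<\ell_s$ and $s\in W_D$.

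Next, for every $t\ne s$, they add $(1-y_t)\delta/g$ to $y_t$. This costs at most $m\delta/g\le\rho$, and it multiplies $u_t-p_t$ by $1-\delta/g$. The new attacker utility of $t$ is thus at most
\[
u_s-(u_s-p_t)\,\delta/g\ \le\ u_s-2\delta .
\]
So only $s$ is attractive. Take $i\in D$ with $v_i(s)\le v_i(t^*)$. By \eqref{eq:attr}, this deviator gets at most $V_i+m\Delta\epsilon$.

\paragraph{Grand Coalition Deviations.}
Let $\calN$ play $c\in\calC_K$. Every attractive target has $u_t\ge\bu-\delta$. It therefore lies in $\calT^+$ and has $c_t\le\ell_t+\delta/a_0$. Move the attack probability of all other targets to an attractive one, and call the resulting distribution $q'$. Then, for all $i$,
\[
U_i(c)\le\sum_tq'_tv_i(t)+\Delta\delta/a_0+m\Delta\epsilon .
\]
By the optimality of $q$, some $i$ has $\sum_tq'_tv_i(t)\le V_i$. This deviator gets at most $V_i+\Delta\delta/a_0+m\Delta\epsilon$.

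\paragraph{Inducing the Distribution.}
Let $s$ maximize $q_s$, and set $u_s=\bu+2\delta$. Treat each $t\in\calT^+\setminus\{s\}$ separately. Hold all coordinates other than $s,t$ at $\bu$, and let $u_t$ range over $[\bu,\bu+4\delta]$. The function
\[
\psi=\omega_t-(q_t/q_s)\,\omega_s
\]
is below $\epsilon$ at the left end and at least $1-m\epsilon>0$ at the right end. So bisection finds $u_t$ with $|\psi|\le\epsilon$, using $O(\log(2+L\delta/\epsilon))$ evaluations. At that point $\omega_s+\omega_t\ge1-(m-2)\epsilon$ and $\omega_t\le\omega_s+\epsilon$. Thus $\omega_s\ge1/4$, and
\[
|\omega_t/\omega_s-q_t/q_s|\le4\epsilon .
\]
By Axiom 3, this bound holds whatever the other coordinates are.

Let $c^*$ realize all the chosen values $u_t$ at once, with no coverage outside $\calT^+$. Since $r_t\ge\bu+4\delta$ on $\calT^+$, we have $\max\{0,\ell_t-4\delta/a_0\}\le c^*_t\le\ell_t$, so $c^*\in\calC_K$. Under $c^*$ we can write $\omega_t=(\omega_s/q_s)q_t+e_t$ with $|e_t|\le4\epsilon$. This also holds outside $\calT^+$, where $q_t=0$ and $\omega_t<\epsilon$. As $\sum_tq_t(v_i(t)-V_i)=0$, every defender has
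\[
U_i(c^*)-V_i\ \ge\ \sum_te_t\,(v_i(t)-V_i)-4\Delta\delta/a_0\ \ge\ -4m\Delta\epsilon-4\Delta\delta/a_0 .
\]
The algorithm outputs the grand coalition playing $c^*$. Comparing with the two deviation bounds proves the following, with $B=5\Delta/a_0$ and $C=5m\Delta$.

\begin{theorem}\label{thm:core}
There is an algorithm with the following property. For every $G$ satisfying \textup{(R2)}, there are $A,B,C,\delta_0,\epsilon_0>0$ such that the algorithm outputs a member of the $(B\delta+C\epsilon)$-approximate $\alpha$-core whenever $\omega$ is a $(\delta,\epsilon)$-ABF, $\delta<\delta_0$, $\epsilon<\epsilon_0$, and $(G,\omega)$ is not $A\delta$-saturated. It uses polynomially many arithmetic operations, plus $O(m\log(2+L\delta/\epsilon))$ bisection steps that each evaluate $\omega$ once.
\end{theorem}

Theorem~\ref{thm:robust} again makes the output $\eta$-robust, at an additional error of $\beta\eta$.

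\appendix
\section*{Appendix}

\section{The Cost of the Bisection}\label{app:bisect}

\begin{lemma}
On $[\bu-g,\infty)$, the function $E$ has Lipschitz constant $\Lambda=(5a/g)^n\,m(1+\Delta/\delta)/a_0$.
\end{lemma}
\begin{proof}
All norms are $1$-norms. Compare one turn of \textsc{Fill} on inputs $(d,v)$ and $(d',v')$, with outputs $x$ and $x'$. Put $e=\|d-d'\|+\|v-v'\|/\delta$. Let $y$ be given by the formula in Step 2, with the second input and the first threshold. Then $\|x-y\|\le e$. The vectors $x'$ and $y$ differ only in the threshold, so one dominates the other. Hence
\[
\|x'-y\|=\Bigl|\sum_tx'_t-\sum_ty_t\Bigr|\le\Bigl|\sum_tx'_t-\sum_tx_t\Bigr|+e\le2e,
\]
and $\|x-x'\|\le3e$. In particular, $x$ does not depend on which valid threshold is chosen.

On $0\le x\le d\le1-g/a$, both partial derivatives of $(d-x)/(1-x)$ have absolute value at most $a/g$. So the updated vectors $d$ differ by at most $4(a/g)e$. For two levels $u,u'$, the initial vectors $d$ differ by at most $m|u-u'|/a_0$, and the vectors $v_i$ by at most $\Delta$ times that. Induction over the turns gives the bound.
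\end{proof}

Bisect while keeping $E\ge3\gamma/2$ at the left end and $E<3\gamma/2$ at the right end. The first interval has length at most $a$. Once the length is at most $\gamma/(2\Lambda)$, the left end satisfies $\gamma\le E\le2\gamma$. Each threshold, and $\bu$ itself, solves a monotone piecewise linear equation with at most $2m$ breakpoints. The number of operations is therefore polynomial in $n$, $m$ and $\log(2+a+\Delta+1/a_0+1/g+1/\delta)$. For rational inputs this is polynomial in the input length.

\section{Almost Every Game Is Regular}

\begin{proposition}\label{prop:generic}
Fix $n$, $m$ and $k_1,\dots,k_n$. Some nonzero polynomial in the $2m(n+1)$ payoffs vanishes at every game that is not regular. These games thus form a nowhere dense set of measure zero.
\end{proposition}
\begin{proof}
It suffices to cover these games by the zero sets of finitely many nonzero polynomials.

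\emph{Failure of \textup{(R1)}.} Take a sequence of runs of \textsc{Fill} in which $\delta$, $E(u)$ and $d_{t^*}$ tend to $0$. The levels are bounded, and so are the thresholds, since $\min_tv_i(t)<\theta_i<v_i(t^*)+\delta$. Pass to a subsequence on which $t^*$ is fixed and $u$, the $\theta_i$ and the $x_{i,t}$ converge. In the limit, each defender $i$ spends exactly $k_i$, the coverage is $c=\ell(u)$, and $x_{n,t^*}=0$. The set $S=\{t:r_t\ge u\}$ contains $t^*$ and all covered targets.

Let $H_i=\{t:v_i(t)=\theta_i\}$ for $i<n$, let $H_n=\emptyset$, and put $H=\sum_i|H_i|$. Consider a positive entry $x_{i,t}$ with $t\notin H_i$. If $i<n$, then $v_i(t)<\theta_i$, so $i$ reduces $d_t$ to $0$ in all late runs. Then $t\ne t^*$, and no later defender covers $t$. Hence each target has at most one such entry, and $t^*$ has none. The limit profile therefore has at most $|S|-1+H$ positive entries.

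The budget equations eliminate $n$ of these entries. Adding $u$ and the $n-1$ thresholds leaves at most $|S|+H-1$ free numbers. They determine $c$, and together with the remaining payoffs they determine $|S|+H$ payoffs:
\[
r_t=\frac{u-c_tp_t}{1-c_t}\quad(t\in S),\qquad p_i^d(t)=\frac{\theta_i-c_tr_i^d(t)}{1-c_t}\quad(t\in H_i).
\]
Here $c_t\le1-g/a<1$. There are finitely many choices of $S$, the $H_i$ and the positions of the positive entries. For each choice, the $2m(n+1)$ payoffs are rational functions of fewer variables, so they satisfy a nonzero polynomial relation.

\emph{Failure of \textup{(R2)}.} If $\emptyset\ne S\subseteq\{t:r_t\ge\bu\}$ and $\ell(S)=k$, then
\[
\bu=\Bigl(\sum_{t\in S}r_t/a_t-k\Bigr)\Big/\sum_{t\in S}1/a_t .
\]
When (R2) fails, this applies to two disjoint sets, each with some $k\in\{0,\dots,K\}$. The sets are $\{t\}$ and $\calT^+$ if $r_t=\bu$, and $W_D$ and $\calT^+\setminus W_D$ if $\ell(W_D)=k_D$. Equating the two expressions for $\bu$ gives one of finitely many rational equations. None is an identity: adding a constant to the attacker's payoffs on the first set changes the first expression only.
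\end{proof}

\section{Examples}

\subsection{A Common Setting}

Fix a small $\tau>0$, values $v_i(t)$, and a vector $\ell\in[0,1)^m$ with sum $K$. Define $G$ by
\[
p_t=\ell_t,\qquad r_t=\ell_t+1,\qquad p_i^d(t)=v_i(t),\qquad r_i^d(t)=v_i(t)+\tau .
\]
Adding a constant to all $v_i(t)$ changes no gain, so negative values are harmless. Fix also smooth, positive, strictly increasing functions $\varphi_t$ with $\varphi_t(y)=e^y$ for large $|y|$. For $0<h\le\tau/10$, put
\[
y_t=\frac{u_t-1}{h}=\frac{\ell_t-c_t}{h},\qquad f_t=\varphi_t(y_t),\qquad\omega^h_t=\frac{f_t}{\sum_sf_s}.
\]
We call $f_t$ the \emph{weight} of $t$. Every $c\in\calC_K$ has $\sum_ty_t\ge0$, and $U_i(c)$ is within $\tau$ of
\[
M_i(f)=\sum_tf_tv_i(t)\Big/\sum_tf_t .
\]

The map $\omega^h$ satisfies the three axioms. Each $\varphi_t(y)/e^y$ lies between two positive constants, so $u_t<u_s-\delta$ bounds $\omega_t^h$ by a constant times $e^{-\delta/h}$. Thus, for any $\delta,\epsilon>0$, the map $\omega^h$ is a $(\delta,\epsilon)$-ABF once $h$ is small. For any fixed $A$ and small $\delta$, the pair $(G,\omega^h)$ is then not $A\delta$-saturated. Indeed, some target has utility at least $1$, whereas $c_t\ge1-A\delta$ gives $u_t\le\ell_t+A\delta<1-\delta$.

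Given any proposed constants $A,B,C,\delta_0,\epsilon_0$ for $G$, we may also choose $\delta<\delta_0$ and $\epsilon<\epsilon_0$ with $B\delta+C\epsilon\le\tau$. So, to refute the theorems of \cite{MAK}, it suffices to find a game with no $\tau$-approximate solution for any $h$. Below, the constants in $O(\cdot)$ are absolute.

\subsection{A Game with No Approximate Equilibrium}

There are two defenders with one resource each, and four targets with $\ell_t=\frac12$. The left table gives the values $v_i(t)$ and nominal weights $w_t$. The right table gives $(M_1,M_2)$ when the row and column targets have their nominal weights and the other two have weight $0$.
\[
\begin{array}{c|cccc}
t&1&2&3&4\\\hline
v_1&0&10&20&20\\
v_2&30&16&0&10\\
w&1&4&1&4
\end{array}
\qquad\qquad
\begin{array}{c|cc}
&3&4\\\hline
1&(10,\ 15)&(16,\ 14)\\
2&(12,\ 12.8)&(15,\ 13)
\end{array}
\]
In each cell, either defender 1 gains at least $0.2$ by changing the row, or defender 2 does by changing the column. Choose $\varphi_t$ with
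\[
\varphi_t(-2)\le\tau,\qquad w_t-\tau\le\varphi_t(-1)<\varphi_t(2)\le w_t,\qquad\varphi_t(3)\ge1/\tau .
\]

\begin{proposition}\label{prop:noNE}
For all sufficiently small $\tau$ and all $0<h\le\tau/10$, the game $(G,\omega^h)$ has no $\tau$-NE.
\end{proposition}
\begin{proof}
Say that defender 1 \emph{owns} targets $1,2$ and defender 2 owns $3,4$. Defender $i$ values its own targets at most $10$ and the foreign ones at least $\mu_i$, where $\mu_1=20$ and $\mu_2=16$. Call $t$ \emph{on} if $y_t\ge-1$, in which case $f_t\ge w_t-\tau$. Suppose that a $\tau$-NE has weights $f$. For a target $s$ owned by $i$, let $f^s$ be $f$ with weight $w_s$ on $s$ and weight $0$ on $i$'s other target.

\emph{A deviation.} Let $i$ put $\frac12-2h$ on $s$ and $\frac12+2h$ on its other target. Their weights become at most $w_s$ and at most $\tau$. The foreign weights do not decrease. They total at least $1-\tau$, since a single resource now covers both foreign targets. With $s=2$ or $s=4$, this yields at least $(4\cdot10+16)/5-O(\tau)$. Hence
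\begin{equation}\label{eq:eleven}
M_i(f)\ge11\qquad(i=1,2).
\end{equation}
For any own target $s$, let $\lambda=\min\{M_i(f^s),\mu_i\}$, so that $v_i(s)\le\lambda\le\mu_i$. The sum $\sum_tf^s_t(v_i(t)-\lambda)$ is nonnegative. It stays so when the weight of $s$ falls or foreign weights rise. The deviation thus yields at least $\lambda-O(\tau)$, and
\begin{equation}\label{eq:dev}
M_i(f)\ge\min\{M_i(f^s),\mu_i\}-O(\tau).
\end{equation}
For $i=1$ the minimum is always its first term, which gives
\begin{equation}\label{eq:br}
M_i(f)\ge M_i(f^s)-O(\tau)\qquad\text{for both targets $s$ owned by $i$.}
\end{equation}

\emph{At least two targets are on.} By \eqref{eq:eleven}, each defender's pair is attacked with probability at least $1/20$. So $M_1(f)\le19.5$. Since $M_1(f^2)=20-40/(4+f_3+f_4)$, inequality \eqref{eq:br} gives $f_3+f_4=O(1)$. The total weight is at most $20(f_3+f_4)=O(1)$, so every $y_t$ is below $3$. As $\sum_ty_t\ge0$, at least two targets are on.

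\emph{If \eqref{eq:br} holds for $i$ and its own target $s$ is on, then $f=f^s+O(\tau)$.} Indeed,
\[
\sum_{t\text{ owned by }i}(f_t-f^s_t)\bigl(M_i(f)-v_i(t)\bigr)=\bigl(M_i(f^s)-M_i(f)\bigr)\sum_tf_t^s\le O(\tau).
\]
On the left, each first factor is at least $-\tau$, and each second factor lies in $[1,30]$ by \eqref{eq:eleven}. So both first factors are $O(\tau)$. In particular, $i$'s other target is not on.

\emph{The cycle.} Applying this to defender 1 shows that at most one of targets $1,2$ is on, and that $f_1\le1+O(\tau)$. So target 3 or target 4 is on, and
\[
\sum_tf_t(v_2(t)-16)=14f_1-16f_3-6f_4\le-2+O(\tau).
\]
The total weight is $O(1)$, so $M_2(f)$ is below $16$ by an absolute constant. Now \eqref{eq:dev} gives \eqref{eq:br} for $i=2$ as well. Consequently exactly one target of each pair is on, and $f$ is within $O(\tau)$ of the weights of a cell of the right table. The gain of $0.2$ available in that cell contradicts \eqref{eq:br}.
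\end{proof}

\subsection{A Game with an Empty Approximate $\alpha$-Core}

There are three defenders $j\in\mathbb Z_3$, with one resource each. Defender $j$ owns a \emph{burden} $b_j$ with $\ell_{b_j}=\tau$ and a \emph{gift} $z_j$ with $\ell_{z_j}=1-\tau$. A seventh target $o$ has $\ell_o=0$. The only nonzero values are
\[
v_j(b_j)=-1,\qquad v_j(z_j)=-3,\qquad v_{j-1}(z_j)=2 .
\]
Choose the functions for burdens, gifts and $o$ so that
\begin{gather*}
\varphi_b(-10)\le\tau,\qquad1-\tau\le\varphi_b(-9)<\varphi_b(10)\le1,\qquad\varphi_b(11)\ge1/\tau,\\
\varphi_z(y)=y+\tau\ \text{ on }[0,2],\qquad\varphi_z(11)\ge1/\tau,\\
100-\tau\le\varphi_o(-44)<\varphi_o(0)\le100 .
\end{gather*}
The idea is that any two defenders can remove one burden and share the benefit through a gift, while all three together can do no better.

\begin{proposition}\label{prop:nocore}
For all sufficiently small $\tau$ and all $0<h\le\tau/10$, the $\tau$-approximate $\alpha$-core of $(G,\omega^h)$ is empty.
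\end{proposition}
\begin{proof}
Define the \emph{surplus} of $j$ as $\sigma_j=1+100M_j(f)$. The numerator of $M_j(f)$ is $-f_{b_j}-3f_{z_j}+2f_{z_{j+1}}$.

\emph{The total surplus is at most $1.04$.} Let $F$ be the total weight of the burdens and gifts. We claim that $F\ge2-2\tau$ for every $c\in\calC_3$. This is clear if a burden has $y_t\ge11$ or a gift has $y_t\ge2$. Otherwise, two burdens with $y_t<-9$ would give $\sum_ty_t<-18+11+6<0$, since $y_o\le0$. So two burdens have weight at least $1-\tau$, which proves the claim. Every target other than $o$ has $\sum_jv_j(t)=-1$, and $f_o\le100$. Therefore
\[
\sum_j\sigma_j=3-\frac{100F}{F+f_o}\le3-\frac{200}{102}+O(\tau)\le1.04 .
\]

\emph{Limits on revenge.} Suppose that the deviators cover only their own targets. There are two cases.
\begin{enumerate}
\item[(a)] A target owned by a revenger has $y_t\ge11$. Then the total weight is at least $1/\tau$.
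\item[(b)] Each of the at most four targets owned by revengers has $c_t>\ell_t-11h$. Then the revengers spend at most $44h$ elsewhere, so $f_o\ge100-\tau$.
\end{enumerate}

\emph{One deviator.} Let $j$ play $\ell$ on its own two targets. Then $f_{b_j}\le1$ and $f_{z_j}\le\tau$. In both cases its surplus is at least $-O(\tau)$.

\emph{Two deviators.} For $\xi\in[0,\frac12]$, let the pair $\{j-1,j\}$ put
\[
\tau-10h\ \text{ on }b_{j-1},\qquad\tau+10h\ \text{ on }b_j,\qquad1-\tau\ \text{ on }z_{j-1},\qquad1-\tau-\xi h\ \text{ on }z_j .
\]
These targets then have weights at most $1$, $\tau$, $\tau$ and $\xi+\tau$. In case (a), both surpluses are at least $1-O(\tau)$. In case (b), the pair leaves $z_j$ uncovered with probability at most $2\tau$. The revenge thus adds at most $88\tau h$ to its coverage, and $f_{z_j}\ge\xi-O(\tau)$. In both cases the surplus of $j-1$ is at least $2\xi-O(\tau)$, and that of $j$ is at least $1-3\xi-O(\tau)$.

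\emph{Some pair blocks.} Suppose that a structure with surpluses $\sigma_j$ lies in the $\tau$-approximate core. The single deviations give $\sigma_j\ge-O(\tau)$ for all $j$. Since $\sum_j(3\sigma_{j-1}+2\sigma_j)\le5.2$, some $j$ has $3\sigma_{j-1}+2\sigma_j\le1.74$. Take $\xi=\sigma_{j-1}/2+0.02$, which lies in $[0,\frac12]$. Then
\[
2\xi=\sigma_{j-1}+0.04,\qquad1-3\xi\ge\sigma_j+0.07 .
\]
Both members of the pair gain at least $0.0004-O(\tau)>\tau$ in utility against every revenge, a contradiction.
\end{proof}

\end{document}
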